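\documentclass[aps,amsmath,amssymb,nofootinbib,onecolumn]{revtex4}

\newtheorem{theorem}{Theorem}
\newcommand{\m}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tri}{\triangle}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{A Sharp Existence Criterion for Equilibria in Spike-Timing Dependent Plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The synaptic weights of a neuron that learns a negative image by spike-timing dependent plasticity perform a random walk. We determine which learning rules give this walk an equilibrium distribution for every array of presynaptic spike trains, when the gain function saturates and the learning rate is arbitrary. Let $Z$ be the normalized filter that turns the postsynaptic potential into the learning rule, $\theta$ the mass of the positive part of its kernel away from the origin, and $p$ the target firing probability. If all synapses share $Z$ and $p$, and $\theta<\min(p,1-p)$, an equilibrium always exists. Under mild regularity conditions it is unique and exponentially attracting. If synapses differ in $Z$ or $p$, or if $\theta>\min(p,1-p)$, two presynaptic cells suffice to make the weights diverge almost surely, for every input, gain function and learning rate. The rules that work for every $p$ are exactly those for which $Z-1$ is the exponent of a L\'evy process. For alpha functions the linear stability range $0.17<\tau_L/\tau_E<5.83$ shrinks to $0.27<\tau_L/\tau_E<1.41$ at best, and any diversity in $\tau_E$ forces $\tau_L=\tau_E$ at every synapse.
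\end{abstract}

\maketitle

\section{Introduction}\label{sec.intro}

At many synapses the change in strength caused by a presynaptic and a postsynaptic spike depends on the interval between them \cite{markram,bell,bi}. The function describing this spike-timing dependent plasticity (STDP) is called the learning rule. A basic task of the theory is to say which shapes of learning rule can do a given job.

The job is unusually well defined in the electrosensory lateral line lobe of mormyrid fish. Cells there receive a sensory input caused by the animal's own electric discharge, together with plastic inputs time-locked to the discharge command. Anti-Hebbian STDP \cite{bell} adjusts the plastic inputs until they cancel the predictable signal, forming its negative image. The measured learning rule resembles the postsynaptic potential (PSP) with its sign reversed. A rule shaped exactly like the PSP also arises from likelihood maximization \cite{pfister}. It is natural to ask how close the match has to be.

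The existing answer is linear. Roberts and Bell \cite{robertsbell} studied the stability of the mean weights, and Williams, Roberts and Leen \cite{wrl} showed that, for a dense regular array of inputs and slow learning, the negative image is locally stable when the reversed rule and the PSP differ in phase by less than $90^\circ$ at every frequency. For alpha functions with time constants $\tau_L$ and $\tau_E$ this means
\begin{equation}\label{band}
3-2\sqrt2<\tau_L/\tau_E<3+2\sqrt2 .
\end{equation}
Williams, Leen and Roberts \cite{wlr} then wrote the noisy dynamics as a random walk and calculated the moments of its equilibrium distribution. Their calculation presupposes that an equilibrium exists and is confined to the linear part of the gain function. They conjectured that an equilibrium is stable whenever it exists, and left the characterization of the equilibrium for inhomogeneous parameters open. The inhomogeneous case matters, because the actual time-locked inputs have varied spike patterns, often with several spikes per discharge \cite{kennedy}.

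In this paper we decide which learning rules have an equilibrium distribution whatever the presynaptic spike trains. Apart from one boundary value, the answer is a necessary and sufficient condition on a single number computed from the rule and the PSP (Theorem \ref{main}). The condition is much more restrictive than the linear one. Between the two lie rules for which the mean weights are locally stable and the covariance formula of \cite{wlr} gives a positive definite matrix, yet the walk escapes to infinity with probability one. On the good side of the threshold we prove the stability conjecture, and we bound the error of the negative image with no confinement assumption (Theorem \ref{accuracy}).

The closest earlier work is in adaptive filtering and control. Dasgupta, Garnett and Johnson \cite{dgj,gdj} showed that a positive real error filter does not guarantee convergence when only the sign of the filtered error is used. They proved convergence under a stronger condition, strict dominant passivity, which is the discrete-time, $p=1/2$ counterpart of positivity in Eq.~\eqref{kato} below. For filters given by finite measures, our inequality \eqref{zf} is that of Zames and Falb \cite{zf}, in the form given for asymmetric nonlinearities by Heath, Carrasco and Altshuller \cite{hca}. The link between maximum principles and L\'evy processes is classical \cite{courrege}. What is new here is that these inequalities give the exact threshold for the stochastic STDP model. In particular, every strict violation is realized by actual spike trains as almost sure divergence, and different synapses are forced to share one filter.

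Section \ref{sec.walks} collects the facts about random walks that we need. Sections \ref{sec.framework} and \ref{sec.dynamics} set up the model and state the theorems, and Section \ref{sec.index} derives the basic inequalities. Section \ref{sec.two} gives a criterion for divergence with two weights. Section \ref{sec.mult} proves existence, stability and accuracy for any number of weights, and Section \ref{sec.converse} proves the converse. Section \ref{sec.examples} works out examples.

\section{Random Walks, Drift, and Equilibria}\label{sec.walks}

Let $w(t)$, $t=0,1,\ldots$, be a Markov chain on $\R^N$ whose steps $\tri w$ have length at most $\sigma$, in a norm $|\cdot|$ given by an inner product $(\cdot,\cdot)$. Let $P$ be the transition operator and $b(w)$ the mean step from $w$. Assume that $P$ maps bounded continuous functions to continuous functions. An \emph{equilibrium} is a stationary probability distribution. We use three standard facts \cite{mt,hm,fmm}.

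First, suppose that for some $c>0$ and all large $|w|$,
\begin{equation}\label{drift}
(w,b(w))\le -c|w| .
\end{equation}
Since $|w+\tri w|\le |w|+(w,\tri w)/|w|+\sigma^2/(2|w|)$, the mean increment of $|w|$ is at most $-c/2$ far from the origin. For small $\beta>0$ the function $\Psi=e^{\beta|w|}$ therefore satisfies $P\Psi\le\gamma\Psi+K$ with $\gamma<1$. The time-averaged laws of the walk are then tight, and any limit point is an equilibrium under which $\Psi$ is integrable.

Second, suppose in addition that for every bounded set $S$ there are $k$, $\epsilon>0$ and a probability measure $\nu$ with
\begin{equation}\label{minor}
P^k(w,\cdot)\ge\epsilon\nu\quad\text{for all }w\in S .
\end{equation}
Harris's theorem \cite{hm}, applied to $P^k$ with $S$ a large sublevel set of $\Psi$, says that the equilibrium $\pi$ is unique and that $\|P^t(w,\cdot)-\pi\|_{\rm TV}\le C\Psi(w)e^{-c't}$ for some $C,c'>0$.

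Third, suppose that for every compact set $S$ there are $k$ and $\epsilon>0$ such that, from each point of $S$, the walk stays outside $S$ at all times $t\ge k$ with probability at least $\epsilon$. By the strong Markov property each compact set is then visited finitely often. Hence $|w(t)|\to\infty$ almost surely from every initial state, and there is no equilibrium. We then say that the walk \emph{runs away}.

\section{Framework}\label{sec.framework}

We use the model of \cite{wlr}, but allow presynaptic cells to fire more than once and at variable times. Time is divided into sweeps of length $T$, and functions of the time $x$ within a sweep are extended periodically. We write $\m{h}=T^{-1}\int_0^T h\,dx$ for the average over a sweep and $\Ex$ for expectation.

A \emph{synapse type} is a triple $(E,L,p)$. Here $E$ is the PSP, $L$ is the shape of the depressive learning rule, and $p\in(0,1)$ is the postsynaptic firing probability at which depression balances nonassociative potentiation. In the notation of \cite{wlr}, a synapse with learning rate $\eta$ has $\mathcal E=E$, $\mathcal L=-\eta L$ and $\alpha=\eta p/T$. We assume that $E$ and $L$ are integrable functions of bounded variation on $\R$ with unit area. We also assume that $\widehat E(k)=\int e^{-ikx}E(x)\,dx$ has no real zeros, so that no frequency is impossible to cancel. Neither kernel has to be positive or causal.

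A \emph{presynaptic array} consists of a period $T$, finitely many cells $i=1,\ldots,N$ with types $(E_i,L_i,p_i)$, and a joint law for their spike times in one sweep. The number of spikes per sweep is bounded, and sweeps are independent and identically distributed. Fixed spike trains are a special case. If $\mu_i$ is the periodically extended spike train of cell $i$, then
\begin{equation}
e_i=E_i*\mu_i,\qquad \ell_i=L_i*\mu_i
\end{equation}
are its summed PSP and summed learning rule. These are bounded periodic functions. We call the array \emph{nonredundant} if, for every $v\ne0$, the function $v\cdot e=\sum_i v_ie_i$ is nonconstant with positive probability. For fixed spike trains of one type, this just says that the trains are linearly independent.

The sensory input $\phi(x)$ is any bounded function, which may be drawn at random together with the spike trains. The membrane potential is $U=\phi+w\cdot e$. The gain function $f$ is continuous and strictly increasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. At most one postsynaptic spike occurs in a sweep, with density $f(U(x))/T$. As in \cite{wlr}, the weights are not bounded; we return to this in Section \ref{sec.bounds}.

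\section{Weight Dynamics}\label{sec.dynamics}

To generate one sweep, choose $X$ uniformly in $[0,T)$, and set $\xi=1$ with probability $f(U(X))$ and $\xi=0$ otherwise. With learning rates $\eta_i>0$, the step and its mean are
\begin{equation}\label{walk}
\tri w_i=\eta_i\bigl[p_i\m{\ell_i}-\xi\,\ell_i(X)\bigr],\qquad
b_i(w)=-\eta_i\,\Ex\m{\ell_i\,(f(U)-p_i)} .
\end{equation}
The steps are bounded, and $P$ preserves continuity by dominated convergence. We use the inner product $(v,w)=\sum_i v_iw_i/\eta_i$.

Each synapse type has a \emph{filter}
\begin{equation}
Z(k)=\widehat L(k)/\widehat E(k),\qquad Z(0)=1 .
\end{equation}
Let $\Pol_T$ be the real trigonometric polynomials of period $T$, and $\Pol$ the union of these spaces over all $T$. The filter acts on $\Pol$ as a Fourier multiplier, sending $E*W$ to $L*W$. We define the \emph{mismatch index}
\begin{equation}\label{theta}
\theta=\sup\bigl\{(Zv)(0):\ v\in\Pol,\ 0\le v\le1,\ v(0)=0\bigr\}\in[0,\infty].
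\end{equation}
It measures how large the filtered potential can be at a moment when the potential itself is at its minimum. The mirror rule $L=E$ has $\theta=0$. When $Z$ is convolution with a measure, $\theta$ is the mass of its positive part away from the origin (Section \ref{sec.computing}). Throughout, $q=\min(p,1-p)$.

\begin{theorem}\label{main}
Let a set of synapse types be given.

(a) Suppose that all types have the same $Z$ and the same $p$, and that $\theta<q$. Then for every presynaptic array built from these types, and all learning rates, inputs and gain functions, the walk \eqref{walk} has an equilibrium with a finite exponential moment. If the array is nonredundant and the $L_i$ are absolutely continuous, the equilibrium is unique, and from every initial state the law of $w(t)$ converges to it exponentially fast in total variation.

(b) Suppose that two types differ in $Z$ or in $p$, or that some type has $\theta>q$. Then there is an array of two cells with fixed spike trains for which the walk runs away, for all learning rates, inputs and gain functions. There is also an array in which every cell fires exactly once per sweep, at an independent random time, for which the walk runs away for every common learning rate, input and gain function.
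\end{theorem}

In case (a), define $u_0$ by $f(u_0)=p$, and put
\begin{equation}
g(u)=f(u_0+u)-p,\qquad B=\sup_{u\ne0}\frac{|g(u)|}{|g(-u)|},\qquad \Gamma=1-(1+B)\theta .
\end{equation}
An input is \emph{cancellable} if $\phi=u_0-w^*\cdot e$ for some fixed $w^*$, so that an exact negative image is available.

\begin{theorem}\label{accuracy}
In case (a), suppose that the input is cancellable, $B<\infty$ and $\Gamma>0$. Let $\sigma$ bound the length of the steps. Then for every initial state and every $n$,
\begin{equation}\label{error}
\frac1n\sum_{t<n}\Ex\m{(U_t-u_0)(f(U_t)-p)}\le\frac1{2\Gamma}\Bigl(\frac{|w(0)-w^*|^2}{n}+\sigma^2\Bigr),
\end{equation}
where $U_t$ is the potential in sweep $t$. For a logistic gain function $\Gamma=1-\theta/q$, so the bound holds throughout case (a).
\end{theorem}

For comparison, consider the linear theory for a common $Z$ and $p$, a cancellable input, and $f'(u_0)>0$. Near $w^*$ the mean step is $-C(w-w^*)$ to first order, where
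\[
(v,Cv)=f'(u_0)\,\Ex\m{u\,Zu},\qquad u=v\cdot e,\quad Zu=v\cdot\ell .
\]
If $\operatorname{Re}Z(k)>0$ for all $k$, then by Parseval's identity this is positive for $v\neq0$ in every nonredundant array. All eigenvalues of $C$ then have positive real part, which is the stability condition of \cite{wrl} and the physicality condition of \cite{wlr}. Theorem \ref{main}(b) shows that this does not imply the existence of an equilibrium.

\section{The Mismatch Index}\label{sec.index}

The properties of $\theta$ follow from the semigroup $S_s=e^{-sZ}$, $s\ge0$, acting on $\Pol_T$. We write $u_\pm=\max(\pm u,0)$.

\subsection{Restoring Force}

Suppose $\theta<\infty$. Take $v\in\Pol_T$ with $0\le v\le1$, and let $v_s=e^sS_sv$, so that $\partial_sv_s=-(Z-1)v_s$. Write $\osc v_s=\max v_s-\min v_s$. At a point $x$ where $v_s$ is minimal, Eq.~\eqref{theta} and translation invariance give
\[
(Z-1)v_s(x)=Z(v_s-\min v_s)(x)\le\theta\osc v_s .
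\]
Hence $\frac{d}{ds}\min v_s\ge-\theta\osc v_s$ for almost every $s$, and in the same way $\frac{d}{ds}\max v_s\le\theta\osc v_s$. It follows that $\osc v_s\le e^{2\theta s}$, and that $v_s$ stays within $(e^{2\theta s}-1)/2$ of the interval $[0,1]$.

By the Riesz representation theorem, $S_s$ is therefore convolution with a signed measure $m_s$ on the circle. The masses $a_\pm$ of its positive and negative parts satisfy
\begin{equation}\label{masses}
a_+-a_-=e^{-s},\qquad a_-\le\tfrac12e^{-s}(e^{2\theta s}-1)=\theta s+o(s).
\end{equation}
In particular $|e^{-sZ(k)}|\le a_++a_-\le e^{-(1-2\theta)s}$, so
\begin{equation}\label{realpart}
\operatorname{Re}Z(k)\ge1-2\theta .
\end{equation}

Now let $\theta<q$, so that $\operatorname{Re}Z>0$. Let $u=v\cdot e$ for cells that share the filter $Z$. The Fourier coefficients of $v\cdot\ell$ are those of $u$ multiplied by $Z$, so we write $Zu=v\cdot\ell$. Since $|1-e^{-sZ}|\le s|Z|$, Parseval's identity gives
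\begin{equation}\label{generator}
(u-m_s*u)/s\to Zu\quad\text{in }L^2\text{ as }s\to0 .
\end{equation}

Let $\chi$ be any function with values in $[0,1]$ that equals $1$ where $u>0$ and $0$ where $u<0$. Then $\m{\chi u}=\m{u_+}$ and $\m{\chi\,(m_s*u)}\le a_+\m{u_+}+a_-\m{u_-}$. Equations \eqref{masses} and \eqref{generator} yield $\m{\chi Zu}\ge(1-\theta)\m{u_+}-\theta\m{u_-}$. Subtracting $p\m{Zu}=p\m{u}$, we obtain
\begin{equation}\label{kato}
\m{(\chi-p)Zu}\ \ge\ (1-p-\theta)\m{u_+}+(p-\theta)\m{u_-}\ \ge\ (q-\theta)\m{|u|}.
\end{equation}

There is a version of this at finite amplitude \cite{zf,hca}. For any nondecreasing function $h$ and any shift $y$ we have $\m{u(\cdot-y)h(u)}\le\m{uh(u)}$. To see this, let $H'=h$ and average the convexity inequality $H(u(x-y))-H(u(x))\ge h(u(x))[u(x-y)-u(x)]$. Apply it once to $u$ with $h=g$, and once to $|u|$ with $h(z)=\max(g(z),-g(-z))$ for $z\ge0$. Since $|g(u)|\le h(|u|)\le B|g(u)|$, the result is
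\[
-B\m{ug(u)}\le\m{u(\cdot-y)g(u)}\le\m{ug(u)} .
\]
Thus $\m{(u-m_s*u)g(u)}\ge(1-a_+-Ba_-)\m{ug(u)}$. Dividing by $s$ and letting $s\to0$,
\begin{equation}\label{zf}
\m{g(u)Zu}\ge\Gamma\m{ug(u)} .
\end{equation}

\subsection{Sharpness}

We next show that the restoring force fails as soon as $\theta$ exceeds $q$:
\begin{equation}\label{violation}
\theta>q\quad\Longrightarrow\quad\m{(\one_{u>0}-p)Zu}<0\ \text{ for some nonzero }u\in\Pol .
\end{equation}
Suppose there is no such $u$, and fix $T$. Let $J(u)=\m{u_+}-p\m{u}$. A nonzero trigonometric polynomial has finitely many zeros per period, so for $u_s=S_su$ with $u\neq0$,
\[
\frac{d}{ds}J(u_s)=-\m{(\one_{u_s>0}-p)Zu_s}\le0 .
\]
Let $F\ge0$ be a Fej\'er kernel with $\m F=1$, and let $h=S_sF$, so that $\m h=e^{-s}$. The inequalities $J(h)\le J(F)$ and $J(-h)\le J(-F)$ read
\[
\m{h_-}+(1-p)e^{-s}\le1-p,\qquad \m{h_-}+pe^{-s}\le p .
\]
Hence $\m{h_-}\le q(1-e^{-s})$. If $v\in\Pol_T$ is admissible in Eq.~\eqref{theta}, then $\m{h(x)v(-x)}\ge-\m{h_-}$. As the degree of $F$ grows, the left side tends to $(S_sv)(0)$. Therefore $(S_sv)(0)\ge-q(1-e^{-s})$, with equality at $s=0$, and differentiating there gives $(Zv)(0)\le q$. Since $T$ was arbitrary, $\theta\le q$. This proves \eqref{violation}.

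\subsection{Computing the Index}\label{sec.computing}

Suppose $L=\kappa*E+cE'$, with $\kappa$ a finite signed measure and $c$ a constant. An admissible $v$ has $v'(0)=0$, so $(Zv)(0)=\int v(-y)\,\kappa(dy)$. It follows that
\begin{equation}\label{formula}
\theta=\kappa_+(\R\setminus\{0\}).
\end{equation}
The upper bound is immediate. For the lower bound, choose a continuous, compactly supported $h$ with $0\le h\le1$ and $h(0)=0$ such that $\int h(-y)^2\kappa(dy)$ is close to the right side. Periodize $h$ with a long period, take a Fej\'er mean $h_n$, and use $v=(h_n-h_n(0))^2$.

The case $\theta=0$ has a complete description. By Eq.~\eqref{masses}, $e^sm_s$ is then a probability measure for every $T$. The continuous function $e^{-s(Z(k)-1)}$ is thus positive definite on every lattice $2\pi\mathbb Z/T$, and hence on $\R$. By Bochner's theorem it is the Fourier transform of the law at time $s$ of a L\'evy process. Conversely, for such a filter $S_s$ preserves positivity, so $(Zv)(0)\le0$ for every admissible $v$. Hence
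\begin{equation}\label{levy}
\theta=0\iff \widehat E=\frac{\widehat L}{1+\psi}\ \text{ for a L\'evy exponent }\psi .
\end{equation}
In words, the PSP is the learning rule smeared by the displacement of a L\'evy process at an independent exponential time. By Theorem \ref{main}, these are exactly the rules that have an equilibrium for every array and every $p$.

\section{Two Weights}\label{sec.two}

Consider two cells with fixed spike trains, and suppose that $e_1,e_2,\ell_1,\ell_2$ are all nonnegative. We show that the walk runs away, for all learning rates, inputs and gain functions, if for some $\lambda>0$
\begin{equation}\label{crit}
\m{\ell_1(\one_{e_1\ge\lambda e_2}-p_1)}<0<\m{\ell_2(\one_{e_1>\lambda e_2}-p_2)} .
\end{equation}
The meaning of this condition is simple. For $w$ a large multiple of $(1,-\lambda)$, the neuron fires only where $e_1$ exceeds $\lambda e_2$. Condition \eqref{crit} says that these spikes depress the second synapse too much and the first too little.

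Put $y_1=w_1$, $y_2=-w_2/\lambda$ and $y=\min(y_1,y_2)$. Choose $c>0$ so that $3c$ is smaller than both
\[
\eta_1\m{\ell_1(p_1-\one_{e_1\ge\lambda e_2})}\quad\text{and}\quad\lambda^{-1}\eta_2\m{\ell_2(\one_{e_1>\lambda e_2}-p_2)} .
\]
Fix $D>0$. If $y_1\le y+D$, then $U\le\phi+y(e_1-\lambda e_2)+De_1$. As $y\to\infty$, the upper limit of the resulting bound on $f(U)$ is at most $\one_{e_1\ge\lambda e_2}$. If $y_2\le y+D$, then $U\ge\phi+y(e_1-\lambda e_2)-D\lambda e_2$, and the lower limit is at least $\one_{e_1>\lambda e_2}$. Since $\ell_j\ge0$, Fatou's lemma gives an $R$ such that
\begin{equation}\label{push}
\Ex[\tri y_j]\ge2c\quad\text{whenever }y\ge R\text{ and }y_j\le y+D .
\end{equation}
Thus the smaller of the two coordinates is always pushed up.

Let $\sigma'$ bound $|\tri y_j|$. Choose $\beta>0$ so small that any such step with mean at least $2c$ has $\Ex e^{-\beta(\tri y_j-c)}\le1-\beta c/2$. Then choose $D$ so that $e^{\beta(\sigma'+c-D)}\le\beta c/2$, and take $R$ from \eqref{push}. Define
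\[
M_t=e^{-\beta(y_1(t)-ct)}+e^{-\beta(y_2(t)-ct)} .
\]
This is a supermartingale while $y\ge R$. Indeed, if $|y_1-y_2|\le D$, both terms decrease in mean. Otherwise the term with the larger $y_j$ has mean after the step at most $\beta c/2$ times the present value of the other term, and the other term loses at least that much.

Take $k$ with $ck\ge R$ and $2e^{-\beta ck}\le1/2$. If $y(k)\ge2ck$, then $M_k\le1/2$. At times $t\ge k$ with $M_t<1$ we have $y(t)>ct\ge R$. Stopping $M_t$ when it first reaches $1$, we find that with conditional probability at least $1/2$,
\begin{equation}\label{escape}
y(t)>ct\quad\text{for all }t\ge k .
\end{equation}

It remains to reach the region $y(k)\ge2ck$ from a compact set $S$. Consider the reference walk in which $\xi$ is replaced by $\one_{e_1>\lambda e_2}(X)$. Its steps are independent, and both $y_j$ have mean step above $3c$. For large $k$ it therefore has $y(k)\ge2ck$ with probability at least $1/2$, uniformly over starting points in $S$. On the bounded set that can be reached from $S$ in $k$ steps, $\epsilon\le f(U)\le1-\epsilon$ for some $\epsilon>0$. Given the times $X$, the true walk copies the reference walk for $k$ steps with probability at least $\epsilon^k$. Hence \eqref{escape} has probability at least $\epsilon^k/4$. Taking $ck>\max_Sy$, the third fact of Section \ref{sec.walks} shows that the walk runs away.

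\section{Multiple Weights}\label{sec.mult}

In this section all synapses share $Z$ and $p$, and $\theta<q$.

\subsection{Existence}

Let $V_0$ be the space of vectors $v$ for which $v\cdot e=0$ almost surely. For such $v$ we also have $v\cdot\ell=0$, so the steps are orthogonal to $V_0$. We may therefore restrict the walk to $V_0^\perp$, and assume that $\Ex\m{|v\cdot e|}>0$ for $v\ne0$. In a nonredundant array $V_0=\{0\}$ already.

We verify Eq.~\eqref{drift}. If it fails, there are unit vectors $v_n\to v$ and numbers $R_n\to\infty$ with $\liminf\,(v_n,b(R_nv_n))\ge0$. By Eq.~\eqref{walk},
\[
(v_n,b(R_nv_n))=-\Ex\m{(\chi_n-p)\,v_n\cdot\ell},\qquad\chi_n=f(\phi+R_nv_n\cdot e).
\]
Regard $\chi_n$ as a function of $x$ and of the random sweep. Along a subsequence it converges weakly in $L^2$ to some $\chi$ with values in $[0,1]$. Pointwise, $\chi_n\to1$ where $v\cdot e>0$ and $\chi_n\to0$ where $v\cdot e<0$, so $\chi$ takes those values there. Since $v_n\cdot\ell\to v\cdot\ell$ uniformly, Eq.~\eqref{kato} gives, along this subsequence,
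\[
\lim\,(v_n,b(R_nv_n))=-\Ex\m{(\chi-p)\,v\cdot\ell}\le-(q-\theta)\,\Ex\m{|v\cdot e|}<0 .
\]
This is a contradiction. Hence Eq.~\eqref{drift} holds, and there is an equilibrium with a finite exponential moment.

\subsection{Stability}

Now let the array be nonredundant and the $L_i$ absolutely continuous. Let $Q$ be the law of the step \eqref{walk} when $f(U)$ is replaced by the constant $p$. It has mean zero.

By Eq.~\eqref{realpart} the filter has no zeros, so $v\cdot\ell$ is nonconstant whenever $v\cdot e$ is. The random vector $\ell'(X)$ is therefore not confined to any hyperplane, and $N$ independent copies of it are linearly independent with positive probability. Consider $N$ consecutive sweeps, each with a postsynaptic spike. Given the presynaptic trains, the total step is a function of the $N$ spike times, and its Jacobian is nonzero with positive probability. By the area formula, $Q^{*N}$ has an absolutely continuous component. Convolving this with itself, we find that $Q^{*2N}$ dominates a positive multiple of Lebesgue measure on some ball $\mathcal B(z,r)$.

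Since $Q$ has mean zero and is not carried by a hyperplane, the origin is interior to the convex hull of its support. Thus $-z=\sum_j c_js_j$ for finitely many $c_j\ge0$ and points $s_j$ of the support. For an integer $n$ put
\[
k=2Nn+\sum_j\lfloor nc_j\rfloor,\qquad z_n=nz+\sum_j\lfloor nc_j\rfloor s_j .
\]
The points $z_n$ are bounded independently of $n$. The measure $Q^{*2Nn}$ dominates a density that is bounded below on $\mathcal B(nz,nr-1)$, and the remaining steps land within distance $1$ of $z_n-nz$ with positive probability. So $Q^{*k}$ dominates a multiple of Lebesgue measure on $\mathcal B(z_n,nr-2)$. For large $n$ this ball contains any prescribed bounded set.

On bounded sets of weights $f(U)$ is bounded away from $0$ and $1$, so $P(w,\cdot)\ge\epsilon Q(\cdot-w)$ there. As the steps are bounded, Eq.~\eqref{minor} follows, with $\nu$ uniform on the unit ball. Harris's theorem completes the proof of Theorem \ref{main}(a).

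\subsection{Accuracy}

For a cancellable input, put $v=w-w^*$ and $u=v\cdot e=U-u_0$. Equations \eqref{walk} and \eqref{zf} give
\[
\Ex|v+\tri w|^2\le|v|^2-2\,\Ex\m{g(u)Zu}+\sigma^2\le|v|^2-2\Gamma\,\Ex\m{ug(u)}+\sigma^2 .
\]
Summing over sweeps proves Eq.~\eqref{error}. For the logistic gain $f(u)=1/(1+e^{-u})$, and likewise after shifting or rescaling its argument, $B$ is found from
\[
\frac{|g(u)|}{|g(-u)|}=\frac{(1-p)e^u+p}{1-p+pe^u} .
\]
The supremum is $B=(1-q)/q$, so $\Gamma=1-\theta/q$. This proves Theorem \ref{accuracy}.

If all learning rates are multiplied by $\eta$, the first term on the right of Eq.~\eqref{error} scales as $1/\eta$ and the second as $\eta$. This is a nonlinear form of the conflict between adaptability and detectability discussed in \cite{wlr}. Starting from the equilibrium of Theorem \ref{main}(a) and letting $n\to\infty$ leaves the bound $\sigma^2/(2\Gamma)$. The potential thus lies outside any fixed neighborhood of $u_0$ for only a fraction $O(\eta)$ of the time, so confinement is a conclusion and need not be assumed.

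\section{Absence of Equilibrium}\label{sec.converse}

We now prove Theorem \ref{main}(b). We first satisfy condition \eqref{crit} with firing rate profiles in place of spike trains, and then convert the profiles to spikes. Call two bounded, positive, periodic functions $\rho_1,\rho_2$, with assigned types, a \emph{divergent pair} if
\[
e_j=E_j*\rho_j,\qquad \ell_j=L_j*\rho_j
\]
are strictly positive and satisfy \eqref{crit} for some $\lambda>0$.

\subsection{Inhomogeneous Parameters}

Suppose that types $1$ and $2$ differ in $Z$ or $p$. We start from a common potential $v$, and find a function $\chi$ with values in $[0,1]$ such that
\begin{equation}\label{separate}
\m{(\chi-p_1)Z_1v}<0<\m{(\chi-p_2)Z_2v} .
\end{equation}
If the targets differ, label the types so that $p_1>p_2$, and take $v=1$ and $\chi$ a constant between them. If the targets agree but $Z_1(k)\ne Z_2(k)$, take $T=2\pi/|k|$ and $v=1+\epsilon\cos kx$ with $\epsilon$ small. Then $Z_1v$ and $Z_2v$ are distinct and have mean one, so they are linearly independent. Choose a continuous $h$ with $\m{hZ_1v}<0<\m{hZ_2v}$, and let $\chi$ be $p$ plus a small multiple of $h$.

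Divide the circle into many short arcs and keep the fraction $\chi$ of each. The indicator of the resulting set still satisfies \eqref{separate}. This set is $\{u>0\}$ for some $u\in\Pol_T$, namely $\pm\prod_j\sin(\pi(x-x_j)/T)$, the product running over its endpoints. Put $e_1=v+\epsilon'u$ and $e_2=v$. Since $\widehat E_j$ has no zeros, there are $\rho_j\in\Pol_T$ with $E_j*\rho_j=e_j$. For small $\epsilon$, and then small $\epsilon'>0$, all of $\rho_j,e_j,\ell_j$ are close to $1$ and \eqref{crit} holds with $\lambda=1$. So we have a divergent pair.

\subsection{Homogeneous Parameters}

Suppose that one type has $\theta>q$. By \eqref{violation} there are $T$ and $u=E*W\in\Pol_T$, with $W\in\Pol_T$, such that
\[
I=\m{(\one_{u>0}-p)Zu}<0 .
\]
We would like $\rho_1-\rho_2=W$. To make both profiles positive we have to add a common background, and this background must feel no net drift. We make room for it by lengthening the sweep.

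Fix $0<\epsilon<|I|$. On a circle of length $3mT$, let $W_m$ equal $W$ on the first third, $\epsilon$ on the second and $-\epsilon$ on the third. Let $\chi_m$ be either $\one_{E*W_m>0}$ or $\one_{E*W_m\ge0}$. The kernels are integrable and have unit area. Hence, as $m\to\infty$, at distances greater than $\sqrt m$ from the junctions, $E*W_m$ is uniformly close to $u,\epsilon,-\epsilon$ on the three parts, and $L*W_m$ is uniformly close to $Zu,\epsilon,-\epsilon$. As $u$ has finitely many zeros per period, $\chi_m$ equals $\one_{u>0},1,0$ on the three parts except on a vanishing fraction of the circle. Therefore
\[
\m{(\chi_m-p)\,L*W_m}\to\frac{I+\epsilon(1-p)+\epsilon p}{3}=\frac{I+\epsilon}3<0 .
\]

Choose a continuous positive function $V$ of period $3$ with
\[
(\m{\one_{u>0}}-p)\int_0^1V+(1-p)\int_1^2V-p\int_2^3V=0 .
\]
This is possible because the last two coefficients have opposite signs. Multiply $V$ by a constant so that its minimum exceeds $(1+\|E\|_1+\|L\|_1)\max(\|W\|_\infty,\epsilon)$, and let $V_m(x)=V(x/mT)$. Then $E*V_m-V_m$ and $L*V_m-V_m$ tend to zero uniformly, and $\m{(\chi_m-p)\,L*V_m}\to0$. Set
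\[
\rho_1=V_m+\tfrac12W_m,\qquad\rho_2=V_m-\tfrac12W_m .
\]
For large $m$ all of $\rho_j,e_j,\ell_j$ are positive. We have $e_1-e_2=E*W_m$, and the two averages in \eqref{crit} with $\lambda=1$ tend to $(I+\epsilon)/6$ and $-(I+\epsilon)/6$. So we again have a divergent pair.

\subsection{From Profiles to Spikes}

Given a divergent pair, normalize each $\rho_j$ to a probability density on the circle and rescale $\lambda$ accordingly. The functions $e_j,\ell_j$ are continuous, hence bounded below by a positive constant. By monotone convergence, \eqref{crit} continues to hold for some $\delta>0$ when the two sets are replaced by
\begin{equation}\label{margin}
\{e_1-\lambda e_2\ge-\delta\}\quad\text{and}\quad\{e_1-\lambda e_2>\delta\} .
\end{equation}

For fixed spike trains, let cell $j$ fire at the $n$ equally spaced quantiles of $\rho_j$. The periodized kernels have bounded variation, so the summed PSP and summed rule, divided by $n$, converge uniformly to $e_j$ and $\ell_j$. For large $n$ they are positive, and by \eqref{margin} they satisfy \eqref{crit}. Section \ref{sec.two} shows that the walk runs away.

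For single spikes, take two groups of $n$ cells with a common learning rate $\eta$. Each cell in group $j$ fires once per sweep, at an independent time with density $\rho_j$. Let $y_1$ be the mean weight of the first group, $-\lambda y_2$ that of the second, and $y=\min(y_1,y_2)$. Then
\[
U=\phi+n\,(y_1e_1-\lambda y_2e_2+\zeta),\qquad\Ex\m{\zeta^2}\le C\|w\|_\infty^2/n ,
\]
where $C$ denotes constants that depend only on the kernels and the period. The group average of the learning rules differs from $\ell_j$ by at most $Cn^{-1/2}$ in root mean square. Choose $c$ as in Section \ref{sec.two}, using the sets \eqref{margin}. It can be taken proportional to $\eta$ and independent of $n$.

Each weight changes by at most $C\eta$ per sweep. For a walk started in a compact set and for large $t$, the inequality $y(t)>ct$ therefore implies $\|w(t)\|_\infty\le Ky(t)$, where $K=2C\eta/c$ is independent of $n$ and $\eta$. At such states, Chebyshev's inequality gives $|\zeta(X)|\le\delta y/2$ except with probability $O(K^2/(n\delta^2))$. Fix $n$ so large that this error and the error in the learning rules together change the mean step of $y_j$ by less than $c/2$. The derivation of \eqref{push} then applies at these states, which are the only ones at which \eqref{push} was used. The reference walk has the same mean steps as before. Hence the walk runs away, and Theorem \ref{main}(b) is proved.

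\subsection{Bounded Weights}\label{sec.bounds}

If the weights are clipped to $[-R,R]$, an equilibrium $\pi_R$ always exists. For an array that runs away, however, $\pi_R(S)\to0$ as $R\to\infty$ for every compact set $S$. To see this, note that on a continuous function of compact support the clipped and unclipped transition operators agree for large $R$, and produce another such function. Any vague limit of the $\pi_R$ is thus a finite stationary measure for the unclipped walk, and must vanish. Wide bounds restore an equilibrium, but it lies far from the negative image.

\section{Examples}\label{sec.examples}

\subsection{Alpha Functions}

Let $E(x)=\tau_E^{-2}xe^{-x/\tau_E}$ for $x\ge0$, let $L$ be the same function with time constant $\tau_L$, and put $r=\tau_L/\tau_E$. Then
\[
Z(k)=\Bigl(\frac{1+ik\tau_E}{1+ik\tau_L}\Bigr)^2 .
\]
The measure $\kappa$ has an atom $r^{-2}$ at the origin, and density $r^{-2}(r-1)[2+(r-1)z]e^{-z}$ in the variable $z=x/\tau_L>0$. Equation \eqref{formula} gives
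\begin{equation}
\theta=\begin{cases}1-r^{-2},&r\ge1,\\[2pt]
\bigl(\frac{1-r}{r}\bigr)^2e^{-2/(1-r)},&r<1.\end{cases}
\end{equation}
The resulting ranges of $r$, rounded, are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & lower end & upper end\\
\hline
linear stability, Eq.~\eqref{band} & $0.17$ & $5.83$\\
equilibrium for every array, $q=0.5$ & $0.27$ & $1.414$\\
equilibrium for every array, $q=0.1$ & $0.38$ & $1.054$\\
equilibrium for every array, $q=0.01$ & $0.54$ & $1.005$\\
\hline
\end{tabular}
\end{center}
Unlike Eq.~\eqref{band}, the criterion is not symmetric between $\tau_L$ and $\tau_E$. A sparsely firing neuron tolerates a rule much narrower than its PSP, but hardly any excess width. The rough values $\tau_E\sim20$ ms and $\tau_L\sim40$ ms quoted in \cite{wlr}, if read as alpha function time constants, give $\theta=3/4$. This exceeds $q$ for every $p$.

If $r\ne1$, the zeros and poles of $Z$ determine both time constants. Two types with different $\tau_E$ can therefore share a filter only if $Z\equiv1$. In a population of alpha function synapses with any diversity in $\tau_E$, an equilibrium exists for every array if and only if the targets $p$ agree and $L=E$ at every synapse.

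\subsection{Exponential Kernels and Synaptic Currents}

For exponential $E$ and $L$, the filter is $Z=r^{-1}+(1-r^{-1})/(1+ik\tau_L)$. The linear condition holds for every $r$, whereas $\theta=(1-r^{-1})_+$. The threshold is $r=1/\max(p,1-p)$.

A rule need not resemble the PSP in order to have $\theta=0$. Suppose that $L$ has the time course of the synaptic current, and that $E$ is the potential which this current produces locally in a passive dendritic tree. Then $1/Z$ is the normalized input impedance, which has the form $\sum_jc_j/(1+ik\tau_j)$ with $c_j\ge0$. The reciprocal of a Stieltjes function is a Bernstein function \cite{ssv}, so \eqref{levy} holds.

\subsection{Small Arrays}

The arrays of Section \ref{sec.converse} may contain many spikes. Two direct applications of \eqref{crit} show that a few can be enough. Both use alpha functions with $\tau_E=1$.

First take $r=2$, well inside the range \eqref{band}, and $h=3/4$. Let cell 1 fire at time $h$ and cell 2 at times $0$ and $2h$, and let both fire at $T/3$ and $2T/3$. Choose $1/\lambda=(2+\epsilon)e^{-h}$, which is less than $1$ for small $\epsilon>0$. The shared spikes contribute negatively to $e_1/\lambda-e_2$, and the other three contribute
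\[
e^{-x}\bigl[-x_++(2+\epsilon)(x-h)_+-e^{2h}(x-2h)_+\bigr].
\]
For $x>0$ this is negative except on an interval $A$ around $2h$, whose length tends continuously to zero with $\epsilon$. As $T\to\infty$, condition \eqref{crit} becomes
\[
\frac13\int_AL(x-h)\,dx<p<\frac14\int_A[L(x)+L(x-2h)]\,dx .
\]
For small $\epsilon$ the two sides are asymptotic to $|A|L(h)/3$ and $|A|L(2h)/4$, and $L(2h)/L(h)=2e^{-3/8}>4/3$. So for every sufficiently small $p$, and then every sufficiently long period, these seven spikes make the walk run away.

Second, take the homogeneous model of \cite{wlr} itself with $N=2$. Cell 2 fires once at time $0$, and cell 1 once at time $h=T/2$. On $[0,T)$ the periodized PSP is proportional to $(x+d)e^{-x}$, with $d=T/(e^T-1)$. Hence
\[
\frac{e_1}{e_2}=e^{h-T}\,\frac{x+h+d}{x+d}\ \text{ on }[0,h],\qquad
\frac{e_1}{e_2}=e^{h}\,\frac{x-h+d}{x+d}\ \text{ on }[h,T].
\]
The ratio decreases on the first interval and increases on the second. Let $\lambda$ be its value at $T-1$. Then $A=\{e_1>\lambda e_2\}$ is the arc $(-1,s)$, and solving for the endpoint gives $s\sim e^{-T}h/(h-1)$ as $T\to\infty$. Consequently
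\[
\int_A\ell_2\ge\int_0^sL\sim\frac{e^{-2T}}{2r^2},\qquad\int_A\ell_1=O\bigl(Te^{-T/(2r)}\bigr).
\]
If $r<1/4$ and $T$ is large, \eqref{crit} holds for all $p$ between these two integrals. Since $1/4>3-2\sqrt2$, linear stability fails to imply existence even for regularly spaced single spikes. Here the spacing is not dense and $p$ is very small.

\section{Summary}\label{sec.summary}

Whether the STDP random walk has an equilibrium distribution is decided far from the negative image, where the gain function saturates and the linearized dynamics gives no information. We have found when an equilibrium exists for every presynaptic array. All synapses must obtain their learning rule from their PSP through one common filter, and must share one target firing probability $p$. The threshold for the mismatch index of that filter is $\min(p,1-p)$.

Below the threshold an equilibrium exists at every learning rate. For nonredundant arrays and absolutely continuous rules it is unique and exponentially attracting, as conjectured in \cite{wlr}. With a logistic gain, every cancellable input is learned from any initial weights, up to an error proportional to the learning rate. Above the threshold, two presynaptic cells can drive the weights to infinity, however slow the learning. The rules that remain below the threshold for all $p$ correspond to L\'evy exponents, and include the mirror rule and the synaptic current.

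The boundary case $\theta=\min(p,1-p)$ is not decided here. The criterion concerns all arrays and all periods, and a particular array, such as the dense regular one of \cite{wrl}, may have an equilibrium when it fails. For a rule that is linearly stable but above the threshold, the negative image can therefore depend on the presynaptic spike patterns being favorable, which is not the case below the threshold.

\end{document}
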